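# Bits vs. Measurements: The Exact Worst-Case Error of Compressed Sensing for a Given Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sarvotham, Baron and Baraniuk showed that the measurement rate of a noisy compressed sensing system is at least the rate-distortion function of the source divided by the capacity of a Gaussian channel. We determine how much worse than this a source can be. For every rate-distortion function, measurement rate and signal-to-noise ratio, we give an exact formula for the largest asymptotic mean squared error that a source can force on the best matrix and decoder. Our sources are sequences of random vectors with concentrated energy. They include all ergodic processes of finite variance, but need not be stationary. Random matrices with orthogonal rows meet the formula for every source, using a computationally inefficient decoder. A nonstationary layered source shows that no matrix gives a better guarantee, even if its rows are chosen adaptively under the same energy budget. For i.i.d. sources the upper bound applies, but we do not determine the exact worst case.**

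## I. Introduction

Suppose that a signal $\mathbf X\in\mathbb R^n$ with rate-distortion function $R(\cdot)$ is observed through $m=\delta n$ linear measurements in white Gaussian noise. Sarvotham, Baron and Baraniuk [1] proved, for i.i.d. sources, that reconstruction with normalized error $\mathcal E$ requires

$$\delta\ \ge\ \frac{2R(\mathcal E)}{\log(1+\mathrm{SNR})}. \tag{1}$$

They left open the search for tight converse and achievable bounds.

Bound (1) converts measurements into bits. We ask about the reverse conversion. If all we know is how many bits describe a source at each distortion, what do $m$ measurements guarantee? The answer is also the limit beyond which (1) cannot be strengthened for any source.

Sharper converses than (1) are known for particular sparse models [2], [3]. Wu and Verdú [4] found the low-noise threshold for discrete-continuous mixtures and the optimal error for a Gaussian source. For classes of i.i.d. sources and Gaussian matrices, the error is known exactly [5], [6]. These results use the distribution of the source, and for a specific source they can say more than any bound based on $R(\cdot)$ alone.

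The closest work turns compression codes into compressed sensing (CS) decoders. Jalali and Maleki [7] introduced this approach. Without noise, Rezagah et al. [8, Theorem 1] obtain squared error arbitrarily close to $2(2+\delta^{-1/2})^2\,D\,2^{2R(D)/\delta}$ in our notation. Jalal et al. [9] treat arbitrary priors with noise, up to unspecified constant factors in both the error and the number of measurements.

In this paper we find the exact conversion. For $\delta\le1$, the worst-case error over all sources whose rate-distortion function is at most $R(\cdot)$ equals

$$(1-\delta)V+\frac{\delta V}{1+\mathrm{SNR}\,V},\qquad V=\inf_{D}\left\{D\,2^{2R(D)/\delta}+\frac{2^{2R(D)/\delta}-1}{\mathrm{SNR}}\right\}. \tag{2}$$

A similar formula holds for $\delta>1$. Expression (2) is the optimal error for a white Gaussian signal of energy $V$. Thus the hardest compressible source is one that imitates as much Gaussian energy as its bits allow.

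For $\delta<1$ and $\mathrm{SNR}\to\infty$, (2) tends to $(1-\delta)\inf_D D\,2^{2R(D)/\delta}$. The prefactor in [8] is therefore replaced by $1-\delta$, and this cannot be improved. At finite SNR, (2) gives a companion to (1): for any $D<\mathcal E$, the rate

$$\delta=\frac{2R(D)}{\log\dfrac{1+\mathrm{SNR}\,\mathcal E}{1+\mathrm{SNR}\,D}} \tag{3}$$

suffices for error $\mathcal E$ whenever it lies in $(0,1]$.

Section II fixes the model. Section III proves the upper bound, and Section IV constructs the matching source. Section V gives examples, including i.i.d. ones, and Section VI concludes.

## II. Set up

### A. Notation and preliminaries

Logarithms are to base two, $\|\cdot\|$ is the Euclidean norm, and $\varphi$ is the standard normal density.

A *source* is a sequence of random vectors $\mathbf X\in\mathbb R^n$ with $E\|\mathbf X\|^2=1$ and $\|\mathbf X\|^2\to1$ in probability. These conditions make $\|\mathbf X\|^2$ uniformly integrable.

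The *rate-distortion function* $R_X(D)$, $0\le D\le1$, is the least $r\in[0,\infty]$ with the following property. For every $\eta>0$ there are codebooks $\mathcal C$ of size at most $2^{n(r+\eta)}$ such that
$$P\Big(\min_{\mathbf c\in\mathcal C}\|\mathbf X-\mathbf c\|^2>D+\eta\Big)\to0 .$$
Note that $R_X(1)=0$. A stationary ergodic process of unit power, scaled by $n^{-1/2}$, is a source, and $R_X$ is then Shannon's function [10].

We use a standard concentration fact. Let $\mathbf v$ be a bounded vector in a Euclidean space of dimension $n'=\Theta(n)$. Let the rows of $\mathbf U$ be a uniformly random orthonormal $j$-frame in that space, and let $\mathbf Z\sim\mathcal N(0,I_j)$ be independent of $\mathbf U$. Then

$$\|\mathbf U\mathbf v\|^2\approx\frac{j}{n'}\|\mathbf v\|^2,\qquad \frac{\|\mathbf Z\|^2}{n}\approx\frac jn,\qquad \frac{\langle\mathbf U\mathbf v,\mathbf Z\rangle}{\sqrt n}\approx0, \tag{4}$$

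where any fixed deviation has probability $e^{-\Omega(n)}$.

### B. Measurement and reconstruction

We observe $\mathbf Y=\mathbf{\Phi X}+\mathbf Z$, where $\mathbf\Phi$ has $m=\lfloor\delta n\rfloor$ rows and $\mathbf Z\sim\mathcal N(0,I_m)$. A decoder knows $\mathbf\Phi$ and the law of $\mathbf X$, and outputs $\widehat{\mathbf X}$. In an *adaptive* scheme, row $t$ may depend on $Y_1,\dots,Y_{t-1}$.

### C. Measurement and reconstruction quality

As in [1], a fixed matrix is admissible if $E\|\mathbf{\Phi X}\|^2\le m\,\mathrm{SNR}$. The optimal error is
$$\mathcal E_X(\delta,\mathrm{SNR})=\limsup_{n\to\infty}\ \inf E\|\mathbf X-\widehat{\mathbf X}\|^2,$$
where the infimum is over admissible matrices and decoders.

Fix $\delta,\mathrm{SNR}\in(0,\infty)$ and a function $R:[0,1]\to[0,\infty]$ with $R(1)=0$. Define

$$d=\min(\delta,1),\qquad \gamma=\frac{\delta\,\mathrm{SNR}}{d},\qquad G(v)=(1-d)v+\frac{dv}{1+\gamma v},$$

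$$V=\inf_{0\le D\le1}\frac{(1+\gamma D)\,2^{2R(D)/d}-1}{\gamma}.$$

Equivalently, $V\in[0,1]$ is the largest number such that

$$R(D)\ \ge\ \frac d2\log\frac{1+\gamma V}{1+\gamma D}\qquad\text{for all }D\in[0,1]. \tag{5}$$

For $\delta\le1$, $G(V)$ is expression (2).

## III. Upper bound on reconstruction error

### A. Approach

We compare two estimates of the volume occupied by $\mathbf Y$. A codebook confines $\mathbf Y$ to a union of small balls. On the other hand, while the posterior puts little mass on every small ball, each new measurement is at least as spread out as a Gaussian variable. Both cannot hold for long, so the posterior must concentrate somewhere.

Charging prediction loss against a covering number goes back to Yang and Barron [11]. Treating each new measurement as conditionally Gaussian is the method of Reeves and Pfister [5] for i.i.d. sources. To handle an arbitrary source, we use Ramsey's theorem to split the posterior into nearly regular simplices. For $\delta\ge1$ the bound is essentially Stam's inequality [12], so the substance lies in $\delta<1$.

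### B. Main result

**Theorem 1.** *Every source with $R_X\le R$ satisfies $\mathcal E_X(\delta,\mathrm{SNR})\le G(V)$.*

The proof draws the matrix from an ensemble that does not depend on the source.

### C. Proof of Theorem 1

*1) The spread of one measurement.* Fix $\theta\in(0,1]$. For a probability measure $\nu$ on $\mathbb R^k$ and $\mathbf g\in\mathbb R^k$, put
$$\Psi(\nu,\mathbf g)=\int\Big(\int\varphi(y-\langle\mathbf g,\mathbf w\rangle)\,\nu(d\mathbf w)\Big)^{1+\theta}dy .$$
This functional lies in $[0,1]$, is convex in $\nu$, and is unchanged when $\nu$ is translated. The integral of the $(1+\theta)$th power of the $\mathcal N(0,v)$ density is
$$\Gamma(v)=(2\pi v)^{-\theta/2}(1+\theta)^{-1/2}.$$

**Lemma 1.** *Fix $B,\beta>0$ and $0<\rho<\rho'$. There are $\alpha>0$ and $k_0$ with the following property. Let $k\ge k_0$, let $\nu$ be supported on $\{\|\mathbf w\|\le B\}\subset\mathbb R^k$, and suppose that every closed ball of squared radius $\rho'$ has $\nu$-mass at most $\alpha$. If $\mathbf g$ is uniform on the sphere of radius $\sqrt k$, then*
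$$E\Psi(\nu,\mathbf g)\le(1+\beta)\,\Gamma(1+\rho).$$

*Proof.* Put $\tau=\beta\,\Gamma(1+\rho)/5$. Choose $q\ge2$ with $2q^{-\theta}\le\tau$ and $q\rho/(q-1)\le\rho'$.

First let $\nu$ be uniform on $q$ points with all squared distances equal to $2v$, and let $\mathbf g$ be standard Gaussian. Up to a common shift, the $q$ projections are i.i.d. $\mathcal N(0,v)$. The density $p$ inside $\Psi$ may thus be taken to be an average of $q$ independent translates of $\varphi$. Its mean $\bar p$ is the $\mathcal N(0,1+v)$ density, and $E\int(p-\bar p)^2\le1/q$. We have
$$p^{1+\theta}\le\bar p^{1+\theta}+(1+\theta)\bar p^{\theta}(p-\bar p)+|p-\bar p|^{1+\theta},$$
and Hölder's inequality gives $\int|p-\bar p|^{1+\theta}\le2\big(\int(p-\bar p)^2\big)^\theta$. Hence $E\Psi\le\Gamma(1+v)+\tau$.

For Gaussian $\mathbf g$ and $q$ equally weighted points, $E\Psi$ is a continuous function of the matrix of squared distances. The Euclidean distance matrices with squared distances at most $4B^2$ form a compact set. So there is $\zeta>0$ such that $E\Psi\le\Gamma(1+\rho)+2\tau$ whenever all squared distances lie in one subinterval of $[2\rho,4B^2]$ of length at most $\zeta$.

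Any $q$ coordinates of a uniform point on the sphere of radius $\sqrt k$ converge in total variation to a standard Gaussian vector [13]. For spherical $\mathbf g$ and $k\ge k_0$, the bound therefore holds with $3\tau$ in place of $2\tau$.

Now take a general $\nu$. Color a pair of points *short* if its squared distance is below $2\rho$. Otherwise color it by its cell in a partition of $[2\rho,4B^2]$ into finitely many intervals of length at most $\zeta$. By Ramsey's theorem, there is $r$ such that any $r$ points contain a monochromatic $q$-set.

Draw $N=\lceil r/\tau\rceil$ independent points from $\nu$. Removing monochromatic $q$-sets greedily leaves fewer than $r$ points. If no $q$-set is short, convexity shows that the empirical measure $\nu_N$ satisfies $E_{\mathbf g}\Psi(\nu_N,\mathbf g)\le\Gamma(1+\rho)+4\tau$.

In a short $q$-set, the mean squared distance to the centroid is at most $(q-1)\rho/q$. Some point is then within squared distance $q\rho/(q-1)\le\rho'$ of the centroid of the other $q-1$ points. A short $q$-set therefore exists with probability at most $N^q\alpha$.

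Take $\alpha=\tau N^{-q}$. Jensen's inequality $\Psi(\nu,\mathbf g)\le E\,\Psi(\nu_N,\mathbf g)$ completes the proof. $\square$

*2) Predicting the unmeasured directions.* Let $\mathbf u_1,\dots,\mathbf u_n$ be the rows of a Haar orthogonal matrix, and let
$$Y_t=\sqrt{\gamma n}\,\langle\mathbf u_t,\mathbf X\rangle+Z_t .$$
Let $\Pi_t$ project onto the orthogonal complement of $\mathbf u_1,\dots,\mathbf u_t$, and put
$$e_t(\mathbf x,\mathbf c)=\frac{\|\Pi_t(\mathbf x-\mathbf c)\|^2}{1-t/n}.$$

**Lemma 2.** *Suppose $k/n\to\kappa\in(0,1)$ and, for some $D$ and $W$,*
$$R_X(D)<\frac\kappa2\log\frac{1+\gamma W}{1+\gamma D}. \tag{6}$$
*For every $\epsilon>0$ there is an estimate $\widetilde{\mathbf X}$, computed from $(\mathbf u_t,Y_t)_{t\le k}$, such that $\|\widetilde{\mathbf X}\|\le2$ and $P\big(e_k(\mathbf X,\widetilde{\mathbf X})\le W+2\epsilon\big)\to1$.*

*Proof.* Conditioning on $\|\mathbf X\|\le2$ changes probabilities by $o(1)$, so we assume this bound. Let $\mu$ be the law of $\mathbf X$.

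Choose $\kappa_1<\kappa$ for which (6) still holds, and put $k_1=\lfloor\kappa_1n\rfloor$. Since $\theta^{-1}\log(1+\theta)\to\log e$ as $\theta\to0$, we can choose $\eta$, then $\theta$, then $\beta$ so small that

$$\Delta:=R_X(D)+\eta+\frac{\kappa_1}{2}\left[\log\frac{1+\gamma(D+2\eta)}{1+\gamma W}+\log e-\frac{\log(1+\theta)}{\theta}+\frac{2\log(1+\beta)}{\theta}\right]<0 .$$

Take $\alpha$ from Lemma 1 with $B=2\sqrt{\gamma/(1-\kappa)}$, $\rho=\gamma W$ and $\rho'=\gamma(W+\epsilon/2)$.

*The list.* The decoder keeps a list of guesses and a set $A$ of signals not yet covered. Initially $A$ is the ball of radius 2. Fix an enumerated dense subset of this ball. For $t=0,\dots,k_1-1$, the decoder does the following.

- It forms the posterior of $\mathbf X$ given the first $t$ measurements and $\mathbf X\in A$.
- It looks for the first $\mathbf c$ in the dense set for which $\{\mathbf x:e_t(\mathbf x,\mathbf c)<W+\epsilon\}$ has posterior mass above $\alpha$. If there is one, it lists $\mathbf c$, deletes that set from $A$, updates the posterior, and looks again.
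- When there is no such $\mathbf c$, it reads measurement $t+1$.

The procedure stops early if the list reaches $n$ entries or $A$ has posterior mass zero. We claim that $\mathbf X$ is deleted with probability tending to one.

Each guess deletes a surviving $\mathbf X$ with conditional probability above $\alpha$. So $\mathbf X$ survives an early stop with probability at most $(1-\alpha)^n$. It remains to bound the probability of the event $\mathcal A$ that all $k_1$ measurements are read and $\mathbf X$ survives.

Let $A_t$ be the set $A$ at the moment measurement $t$ is read. Define $f_0=1$ and
$$f_t=\int_{A_t}\prod_{j\le t}\varphi\big(y_j-\sqrt{\gamma n}\langle\mathbf u_j,\mathbf x\rangle\big)\,\mu(d\mathbf x),$$
with $f_t=0$ if that measurement is never read. Given the rows, $f_{k_1}$ is the density of $(Y_1,\dots,Y_{k_1})$ restricted to $\mathcal A$.

The sets $A_t$ decrease, so $f_t\le f_{t-1}\,p_t(y_t)$, where $p_t$ is the predictive density of $Y_t$ under the current restricted posterior. Write $\sqrt{\gamma n}\langle\mathbf u_t,\mathbf x\rangle=\langle\mathbf g,\mathbf w\rangle$, where
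$$\mathbf g=\sqrt{n-t+1}\,\mathbf u_t,\qquad \mathbf w=\sqrt{\frac{\gamma n}{n-t+1}}\,\Pi_{t-1}\mathbf x .$$
Given the past, $\mathbf g$ is spherical in the range of $\Pi_{t-1}$.

No ball of squared radius $\rho'$ has mass above $\alpha$ under the posterior law of $\mathbf w$. Otherwise we could rescale its center, project it onto the ball of radius 2, and approximate it from the dense set, which would give another guess.

Lemma 1 thus gives $E_{\mathbf u_t}\int p_t^{1+\theta}\le(1+\beta)\Gamma(1+\gamma W)$. Integrating from $t=k_1$ down to $t=1$ yields

$$E\int f_{k_1}^{1+\theta}\,d\mathbf y\le\big[(1+\beta)\,\Gamma(1+\gamma W)\big]^{k_1}. \tag{7}$$

*The volume bound.* Take a codebook $\mathcal C$ of size at most $2^{n(R_X(D)+\eta)}$ for distortion $D+\eta$. Let $\Omega\subset\mathbb R^{k_1}$ be the union of the balls of squared radius $k_1(1+\gamma(D+2\eta))$ centered at the noiseless measurements of the codewords. By (4), the measurement vector lies in $\Omega$ with probability tending to one. Moreover,
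$$\mathrm{vol}(\Omega)\le|\mathcal C|\,\big[2\pi e(1+\gamma(D+2\eta))\big]^{k_1/2}.$$
Hölder's inequality and (7) give
$$P\big(\mathcal A,\ (Y_1,\dots,Y_{k_1})\in\Omega\big)=E\int_\Omega f_{k_1}\le2^{\frac{\theta}{1+\theta}(n\Delta+O(1))}\to0 .$$
This proves the claim.

*Selection.* A guess $\mathbf c$ made at time $t$ does not depend on later rows. By (4) and a union bound over at most $n$ guesses, with probability tending to one every guess satisfies
$$e_{k_1}(\mathbf X,\mathbf c)=e_t(\mathbf X,\mathbf c)+o(1),\qquad e_k(\mathbf X,\mathbf c)=e_{k_1}(\mathbf X,\mathbf c)+o(1),$$
$$\frac1{k-k_1}\sum_{k_1<j\le k}\big(Y_j-\sqrt{\gamma n}\langle\mathbf u_j,\mathbf c\rangle\big)^2=1+\gamma\,e_{k_1}(\mathbf X,\mathbf c)+o(1).$$
Let $\widetilde{\mathbf X}$ be the guess that minimizes the last sum, or zero if the list is empty. Comparing it with the guess that deleted $\mathbf X$ gives $e_k(\mathbf X,\widetilde{\mathbf X})\le W+\epsilon+o(1)$. $\square$

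*3) Denoising the measured directions.* Fix $W>V$. By the definition of $V$, (6) holds with $d$ in place of $\kappa$ for some $D$. It therefore holds with $\kappa=d(1-1/T)$ for a large integer $T$.

Measure along $\mathbf u_1,\dots,\mathbf u_{\lfloor dn\rfloor}$ as above, and pad the matrix with zero rows if $m>n$. Split the nonzero rows into $T$ nearly equal groups. Let $P_j$ project onto the span of group $j$, and let $P_0$ project onto the complement of all the groups.

Apply Lemma 2 to the rows outside group $j$, obtaining $\widetilde{\mathbf X}_j$. Given $\mathbf X$ and those measurements, group $j$ is a uniform frame in the remaining space. By (4), with probability tending to one,
$$\|P_j(\mathbf X-\widetilde{\mathbf X}_j)\|^2\le\frac dT(W+3\epsilon),\qquad \|P_0(\mathbf X-\widetilde{\mathbf X}_1)\|^2\le(1-d)(W+3\epsilon).$$

Group $j$ also provides a direct observation $\mathbf O_j$ of $P_j\mathbf X$. Its noise has energy $d/(T\gamma)+o(1)$ and is independent of $\widetilde{\mathbf X}_j$. Put $\lambda=\gamma W/(1+\gamma W)$ and
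$$\widehat{\mathbf X}=P_0\widetilde{\mathbf X}_1+\sum_{j=1}^T\big[(1-\lambda)P_j\widetilde{\mathbf X}_j+\lambda\mathbf O_j\big].$$
Since $(1-\lambda)^2W+\lambda^2/\gamma=W/(1+\gamma W)$, (4) gives $\|\mathbf X-\widehat{\mathbf X}\|^2\le G(W)+4\epsilon$ with probability tending to one.

Project $\widehat{\mathbf X}$ onto the ball of radius 2. By uniform integrability, the mean squared error given the matrix is then at most $G(W)+5\epsilon$, outside a set of matrices of vanishing probability.

Finally, run the construction with $\gamma'<\gamma$ close enough to $\gamma$ to preserve (6). The measurement energy, averaged over the matrix, is $(\gamma'/\gamma+o(1))\,m\,\mathrm{SNR}$. By Markov's inequality the matrix is admissible with probability bounded away from zero. Hence some admissible matrix attains the error bound. Let $\gamma'\uparrow\gamma$, $\epsilon\downarrow0$ and $W\downarrow V$. $\square$

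## IV. Lower bound on reconstruction error

### A. Approach

We build a source from layers of random codewords. Each layer has slightly more rate than the measurements can resolve when the finer layers act as noise. The measurements then look as though they came from a Gaussian signal. This behavior of random and layered codes is familiar for the direct Gaussian channel [14], and we obtain it by soft covering [15].

The difficulty is that the matrix is chosen after the source. We therefore mix polynomially many independent constructions, in the manner of Newman's derandomization [16]. The mixture costs no rate and defeats all schemes at once.

### B. Main result

**Theorem 2.** *For every $\epsilon>0$ there is a source with $R_X\le R$ and $E\,\mathbf{XX}^T=I/n$ that has the following property. For all measurement schemes, adaptive or not, with $\|\mathbf\Phi\|_F^2\le mn\,\mathrm{SNR}$ in every realization, and for all decoders,*
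$$P\big(\|\mathbf X-\widehat{\mathbf X}\|^2\ge G(V)-\epsilon\big)\to1 .$$

For this source, a fixed matrix is admissible exactly when it meets the Frobenius constraint. Theorems 1 and 2 together give

$$\sup_{X:\ R_X\le R}\ \mathcal E_X(\delta,\mathrm{SNR})=G(V). \tag{8}$$

If $R$ is itself the rate-distortion function of a source $X'$, then (8) also holds with the constraint $R_X=R$. To see this, draw from $X'$ with probability $\epsilon$, and otherwise from the source of Theorem 2 built for $\mathrm{SNR}/(1-\epsilon)$. The mixture has rate-distortion function $R$, and $G(V)$ is continuous in SNR.

### C. Proof of Theorem 2

If $V=0$, the source in part 4 with $\mathbf X_0=0$ suffices. Otherwise fix $v\in(0,V)$ with $G(v)\ge G(V)-\epsilon/2$, and put $\zeta=\epsilon/4$. By conditioning on their randomness, we may take schemes and decoders to be deterministic.

*1) The Gaussian reference signal.* The matrix $S=\mathbf\Phi^T\mathbf\Phi/n$ has rank at most $dn$ and trace at most $\gamma dn$. If $\psi$ is concave and increasing with $\psi(0)=0$, its eigenvalues therefore satisfy

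$$\sum_i\psi(\lambda_i)\le dn\,\psi(\gamma). \tag{9}$$

Suppose the signal is $\mathcal N(0,vI/n)$. Even under an adaptive scheme, its posterior is Gaussian with covariance $(v/n)(I+vS)^{-1}$. Applying (9) to $\psi(\lambda)=v^2\lambda/(1+v\lambda)$ shows that this covariance has trace at least $G(v)$. Its operator norm is at most $v/n$.

Anderson's inequality [17] says that, among balls of a given radius, the one centered at the mean has the largest Gaussian probability. Together with Chebyshev's inequality, it gives

$$P_{\rm Gauss}\big(\text{squared error}<G(v)-\zeta\big)\le\frac{2v^2}{n\zeta^2} \tag{10}$$

for every scheme and decoder.

*2) Layered codebooks.* Put
$$\ell(D)=\frac d2\log\frac{1+\gamma v}{1+\gamma D},\qquad D_j=v\Big(1-\frac jL\Big),\quad j=0,\dots,L .$$
Choose $L$ large and then $\eta>0$ small so that

$$\max_j\big[\ell(D_j)-\ell(D_{j-1})\big]+L\eta\ \le\ \frac d2\log\frac{1+\gamma V}{1+\gamma v}. \tag{11}$$

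A *book* $\omega$ has $L$ independent layers. Layer $j$ consists of
$$M_j=\big\lceil2^{n(\ell(D_j)-\ell(D_{j-1})+\eta)}\big\rceil$$
independent $\mathcal N(0,vI/(Ln))$ vectors. Let $\mu_\omega$ be the law of the sum of one uniformly chosen vector from each layer. The average of $\mu_\omega$ over $\omega$ is $\mathcal N(0,vI/n)$.

For a matrix $\mathbf\Phi$ and $a\ge0$, let $p_a(\mathbf y|\mathbf x)$ be the $\mathcal N(\mathbf{\Phi x},\,I+a\mathbf{\Phi\Phi}^T/n)$ density at $\mathbf y$. For an adaptive scheme, substitute the realized matrix $\mathbf\Phi(\mathbf y)$. In both cases $p_a(\cdot|\mathbf x)$ is the density of the measurements when the signal is $\mathcal N(\mathbf x,aI/n)$. Put
$$\bar p_\omega=\int p_0(\cdot|\mathbf x)\,\mu_\omega(d\mathbf x).$$

**Lemma 3.** *Uniformly over schemes that meet the Frobenius constraint and do not depend on $\omega$,*
$$E_\omega\|\bar p_\omega-p_v(\cdot|0)\|_1\to0 .$$

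*Proof.* Fix $\mathbf x$ and $j$, and write $a=D_{j-1}$ and $b=D_j$. Draw $\boldsymbol\xi\sim\mathcal N(0,(a-b)I/n)$ and then $\mathbf Y\sim p_b(\cdot|\mathbf x+\boldsymbol\xi)$. The marginal law of $\mathbf Y$ is $p_a(\cdot|\mathbf x)$. Consider
$$\imath=\log\frac{p_b(\mathbf Y|\mathbf x+\boldsymbol\xi)}{p_a(\mathbf Y|\mathbf x)}=\frac12\log\frac{\det(I+aS)}{\det(I+bS)}+\frac{\log e}{2}(\chi_a-\chi_b),$$
where $\chi_a$ and $\chi_b$ are the quadratic forms in the two Gaussian exponents.

Each quadratic form is a sum of $m$ squared standardized innovations. Each is therefore $\chi^2_m$ distributed, even under adaptivity. By (9), the determinant term is at most $n(\ell(b)-\ell(a))$. With $\tau=n(\ell(b)-\ell(a)+\eta/2)$, we get $P(\imath>\tau)\to0$, uniformly in $\mathbf x$ and the scheme.

Now average $p_b(\cdot|\mathbf x+\boldsymbol\xi_i)$ over the $M_j$ vectors of layer $j$, and split each term according to whether $\imath>\tau$. The part with $\imath\le\tau$ has variance at most $2^\tau p_a(\mathbf y|\mathbf x)^2/M_j$ at $\mathbf y$. Hence
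$$E\Big\|\frac1{M_j}\sum_ip_b(\cdot|\mathbf x+\boldsymbol\xi_i)-p_a(\cdot|\mathbf x)\Big\|_1\le2P(\imath>\tau)+\sqrt{2^\tau/M_j}\to0 .$$
Use this bound for $j=L,\dots,1$, each time averaging over the sum $\mathbf x$ of the earlier layers. The triangle inequality proves the lemma. $\square$

*3) Defeating all schemes at once.* Draw $N=n^9$ independent books $\omega_1,\dots,\omega_N$, and let $\mathbf X_0$ have law $N^{-1}\sum_i\mu_{\omega_i}$.

Let $h$ equal 0 below $G(v)-2\zeta$, equal 1 above $G(v)-\zeta$, and be linear in between. Define
$$w(\mathbf x,\mathbf z)=\mathbf 1\{\|\mathbf x\|\le2\}\,h(\|\mathbf x-\mathbf z\|^2),$$
$$F_\omega(\mathbf\Phi,\mathbf y,\mathbf z)=\min\left\{1,\ \int\frac{p_0(\mathbf y|\mathbf x)}{p_v(\mathbf y|0)}\,w(\mathbf x,\mathbf z)\,\mu_\omega(d\mathbf x)\right\}.$$

Consider the domain $\|\mathbf\Phi\|_F^2\le mn\,\mathrm{SNR}$, $\|\mathbf y\|\le n^2$, $\|\mathbf z\|\le2$. For $\|\mathbf x\|\le2$, the logarithm of the density ratio is $O(n^4)$ on this domain and has polynomially bounded gradient. So for large $n$, every $F_\omega$ is $e^{n^5}$-Lipschitz there.

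The domain has an $e^{-2n^5}$-net of size $e^{O(n^7)}$. By Hoeffding's inequality, a deviation of $n^{-1/2}$ at one net point has probability at most $2e^{-2n^8}$. Thus, with probability tending to one over the books,

$$\sup_{\mathbf\Phi,\mathbf y,\mathbf z}\Big|\frac1N\sum_iF_{\omega_i}-E_\omega F_\omega\Big|\le2n^{-1/2}. \tag{12}$$

Fix books satisfying (12). Take any scheme and decoder, which may depend on these books, and let $\mathbf z(\mathbf y)$ be the decoder's output projected onto the ball of radius 2. The projection does not increase the distance to any $\mathbf x$ in that ball. Under $p_v(\cdot|0)$, the event $\|\mathbf y\|>n^2$ has uniformly vanishing probability. Therefore

$$\begin{aligned}
P\big(\|\mathbf X_0-\widehat{\mathbf X}_0\|^2\ge G(v)-2\zeta\big)
&\ge\int p_v(\mathbf y|0)\,\frac1N\sum_iF_{\omega_i}\big(\mathbf\Phi(\mathbf y),\mathbf y,\mathbf z(\mathbf y)\big)\,d\mathbf y\\
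&\ge E_\omega\int p_v(\mathbf y|0)\,F_\omega\big(\mathbf\Phi(\mathbf y),\mathbf y,\mathbf z(\mathbf y)\big)\,d\mathbf y-o(1).
\end{aligned}$$

In the last line $\omega$ is a fresh book, independent of the scheme and decoder. Pointwise in $\mathbf y$,
$$p_v(\mathbf y|0)F_\omega\ \ge\ p_v(\mathbf y|0)-\big|\bar p_\omega(\mathbf y)-p_v(\mathbf y|0)\big|-\int p_0(\mathbf y|\mathbf x)\big(1-w(\mathbf x,\mathbf z(\mathbf y))\big)\,\mu_\omega(d\mathbf x).$$

Integrate over $\mathbf y$ and average over $\omega$. The first term gives 1, and the second vanishes by Lemma 3. The third becomes the expectation of $1-w$ for the Gaussian reference signal. This vanishes by (10) and because that signal has norm at most 2 with probability tending to one.

Every scheme thus has error at least $G(v)-2\zeta\ge G(V)-\epsilon$ on $\mathbf X_0$, with probability tending to one.

*4) Normalization and rate.* Averaged over the books, the sum of layers $j+1,\dots,L$ of $\mathbf X_0$ is $\mathcal N(0,D_jI/n)$. By Markov's inequality, we can choose books satisfying (12) for which two further properties hold. The squared norm of each such sum tends to $D_j$ in $L^1$, and the first coordinate of $\mathbf X_0$ tends to 0 in $L^2$.

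Let $\mathbf e_1$ be the first unit vector. Since $v<1$, for large $n$ there is $a_n\ge0$ with $E\|a_n\mathbf e_1+\mathbf X_0\|^2=1$, and $a_n^2\to1-v$.

Let $\mathbf Q$ apply pairwise independent uniform signs to the coordinates, followed by a uniform cyclic shift. A Hadamard matrix supplies such signs from at most $2n$ patterns, so $\mathbf Q$ takes at most $2n^2$ values. Define
$$\mathbf X=\mathbf Q\,(a_n\mathbf e_1+\mathbf X_0).$$
This is a source. The signs cancel the off-diagonal second moments and the shift equalizes the diagonal ones, so $E\,\mathbf{XX}^T=I/n$.

Given $\mathbf Q$, any scheme for $\mathbf X$ is a scheme for $\mathbf X_0$ with the same Frobenius norm. The error bound of part 3 therefore applies to $\mathbf X$.

It remains to bound $R_X$. Describing $\mathbf Q$ and the index of the book takes $O(\log n)$ bits and leaves distortion $v$. Hence $R_X(D)=0$ for $D\ge v$. For $D_j\le D<D_{j-1}$, describe the first $j$ layers as well. By (11) and (5),
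$$R_X(D)\le\ell(D_j)+j\eta\le\frac d2\log\frac{1+\gamma V}{1+\gamma D}\le R(D).\qquad\square$$

## V. Examples

*Measurement counts.* At the rate (3) we have $V\le\mathcal E$, and always $G(V)\le V$. This proves that (3) suffices.

The numerical example in [1] has $n=10^7$, an SNR of 10 dB, and a signal described exactly by about $13{,}288$ bits. There, (1) asks for about $7{,}682$ measurements at small distortion. Using our asymptotic formulas at this size, every source with that bit budget reaches $\mathcal E=0.1$ with about $26{,}600$ measurements, and $\mathcal E=0.01$ with about $1.9\cdot10^5$. By Theorem 2, some source with that budget needs nearly all of them.

*The Gaussian source.* If $R(D)=\frac12\log(1/D)$, then $V=1$. The value $G(1)$ is the optimal error of the i.i.d. Gaussian source [4], so for this function an i.i.d. source attains (8).

*Sparse i.i.d. sources.* For a stationary source, sensing only part of the signal can improve on Theorem 1. Even so, (3) cannot be improved by more than a factor of four within the i.i.d. class, in the following range.

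**Proposition 1.** *Fix SNR and $0\le D<\mathcal E$ with $2\mathcal E-D\le1$. There are i.i.d. sources, indexed by $p\to0$, with $R_X(D)\le b_p$ and $b_p\to0$, for which $\mathcal E_X(\delta,\mathrm{SNR})\le\mathcal E$ requires*
$$\delta\ge\Big(\frac14-o(1)\Big)\frac{2b_p}{\Lambda},\qquad\text{where }\ \Lambda=\log\frac{1+\mathrm{SNR}\,\mathcal E}{1+\mathrm{SNR}\,D}.$$

*Proof.* Put $W=2\mathcal E-D$. Let $\mathbf X=\mathbf A+\mathbf B+\mathbf N$, where the three terms are independent and have i.i.d. entries. Before scaling by $n^{-1/2}$:

- $A_i=\pm\sqrt{1-W}/p$ with total probability $p^2$, and is zero otherwise;
- $B_i=\pm\sqrt{(W-D)/p}$ with total probability $p$, and is zero otherwise;
- $N_i\sim\mathcal N(0,D)$.

The signs are uniform. Then $R_X(D)\le b_p:=H(A_1)+H(B_1)\sim p\log(1/p)$. We may assume $\delta\le2b_p/\Lambda$, so that $\delta\to0$.

Reveal $\mathbf A$ to the decoder. The Gaussian maximum entropy bound and (9) give
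$$I:=I(\mathbf B;\mathbf Y|\mathbf A)\le\frac{\delta n}2\log\frac{1+\mathrm{SNR}\,W}{1+\mathrm{SNR}\,D}\le\delta n\Lambda .$$

Let $\pi_i=P(B_i\ne0\mid\mathbf Y,\mathbf A)$, and fix $\epsilon>0$. The binary divergence of $\pi_i$ from $p$ is nonnegative and at least $\pi_i\log(\pi_i/(ep))$. The expected divergences sum to at most $I$, because the $B_i$ are independent. Splitting according to whether $\pi_i\ge\epsilon$ gives, for small $p$,
$$E\big\|E[\mathbf B|\mathbf Y,\mathbf A]\big\|^2\le\frac{W-D}{np}\sum_iE\pi_i^2\le(W-D)\Big(\epsilon+\frac{I}{np\log(\epsilon/(ep))}\Big).$$

Even if $\mathbf B$ is also known, the conditional mean of $\mathbf N$ has expected energy at most $D\delta=o(1)$. The error is therefore at least
$$W-(W-D)\big(\epsilon+\delta\Lambda/b_p\big)-o(1).$$
Since $W-\mathcal E=(W-D)/2$, we need $\delta\Lambda/b_p\ge\frac12-\epsilon-o(1)$. Finally, $\epsilon$ was arbitrary. $\square$

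For $D>0$, the quantity $\Lambda$ stays bounded as $\mathrm{SNR}\to\infty$. On these sources, (1) is thus too small by a factor that grows at least like $\log\mathrm{SNR}$.

## VI. Conclusions

We have determined exactly what a rate-distortion function guarantees about noisy linear measurements of a general source. The worst-case error is that of a white Gaussian signal of energy $V$, where $V$ is the largest energy allowed by (5). Random orthogonal rows deliver this guarantee for every source. Neither matrix design nor adaptivity under the same energy budget improves it.

Two questions remain. Our decoder manipulates the full posterior, and we do not know for which sources an efficient decoder can meet the same bound. Our extremal source is not stationary, and the exact worst case among i.i.d. or stationary sources with a given rate-distortion function is still open.
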